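# A short proof of the CLT in nonparametric functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Delsol's central limit theorem for the kernel regression estimator with α-mixing functional data. It uses one telescoping identity and Davydov's covariance inequality, and it makes the original quantile condition unnecessary. The printed statement omits a mean-square continuity condition on the regression operator. Under the other assumptions, we show that this condition is necessary and sufficient. When it holds, we also recover the confidence bands (with undersmoothing) and the $\mathbb L^q$ errors (under independence, or under the additional moment and mixing assumptions).

**Résumé.** *Une preuve courte du théorème limite central en régression non paramétrique fonctionnelle.* Une identité télescopique et l'inégalité de Davydov donnent le théorème de Delsol pour des données α-mélangeantes, sans condition sur les quantiles. Sous les autres hypothèses, une condition de continuité en moyenne quadratique, absente de l'énoncé initial, est nécessaire et suffisante.

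## 1. Introduction

Let $X$ take its values in a semi-metric space $(E,d)$, and let $Y=r(X)+\epsilon$ be a real response with $\mathbb E[\epsilon\mid X]=0$. The observations $(X_k,Y_k)$ all have the law of $(X,Y)$, but need be neither independent nor stationary. At a fixed point $x\in E$, the kernel estimator of Ferraty and Vieu [7] is

$$\hat r(x)=\frac{\sum_{k=1}^nY_k\Delta_k}{\sum_{k=1}^n\Delta_k},\qquad \Delta_k=K\Big(\frac{d(X_k,x)}{h_n}\Big),\qquad \frac00:=0 .$$

Delsol [3, Theorem 3.1] obtained its asymptotic law, with explicit constants, through the limit theorems of Rio [11] and Liebscher [8] for mixing arrays. We compare characteristic functions directly with those of the independent case, in the spirit of [1] and [10]. The whole proof is in Section 3, and it quotes no limit theorem for dependent variables. Sections 4 and 5 derive the other results of [3].

## 2. Notation and main assumptions

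We keep the numbering of [3]. Put

$$\phi(s)=\mathbb E[r(X)-r(x)\mid d(X,x)=s],\qquad F(h)=\mathbb P(d(X,x)\le h),\qquad \tau_h(s)=\frac{F(hs)}{F(h)} .$$

The assumptions on the model and the estimator are:

- **(1)** $r$ is bounded near $x$.
- **(2)** $F(0)=0$ and $\phi'(0)$ exists.
- **(3)** $\sigma^2_\epsilon(\cdot)=\mathbb E[\epsilon^2\mid X=\cdot\,]$ is continuous near $x$, and $\sigma_\epsilon^2:=\sigma_\epsilon^2(x)>0$.
- **(4)** $\tau_{h_n}(s)\to\tau_0(s)$ for each $s\in[0,1]$.
- **(5)** $\mathbb E[|\epsilon|^p\mid X]\le C$ for some $p>2$.
- **(6)** $\mathbb E[|\epsilon_j\epsilon_k|\mid X_j,X_k]\le C$ and $\mathbb E[|\epsilon_j|\mid X_j,X_k]\le C$ for all $j,k$.
- **(7)** $nF(h_n)\to\infty$ and $h_n\sqrt{nF(h_n)}=O(1)$.
- **(8)** $K$ is supported on $[0,1]$, is $C^1$ and non-increasing on $]0,1[$, and $K(1)>0$.

As usual (see [6]), it is understood that $\phi(0)=0$ and that $K$ is continuous on $[0,1]$. Throughout, $n$ is large and $C$ denotes constants independent of $n$. We abbreviate

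$$F=F(h_n),\qquad \lambda=nF,\qquad I_k=1_{\{d(X_k,x)\le h_n\}} .$$

By (2) and (7), $h_n\to0$, $F\to0$ and $\lambda\to\infty$. The limit law involves

$$M_0=K(1)-\int_0^1(sK(s))'\tau_0(s)\,ds,\qquad M_j=K^j(1)-\int_0^1(K^j)'(s)\tau_0(s)\,ds>0\quad(j=1,2),$$

$$B_n=h_n\phi'(0)\frac{M_0}{M_1},\qquad s_n=\sqrt{\frac{M_2\sigma_\epsilon^2}{M_1^2\lambda}},\qquad Z_n=\frac{\hat r(x)-r(x)-B_n}{s_n}.$$

Let $\alpha(L)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $j$, all events $A$ determined by the observations up to time $j$, and all events $B$ determined by those from time $j+L$ on. In Sections 3 and 4 one may even restrict $B$ to $\sigma(X_{j+L},Y_{j+L})$. For complex variables $U,U'$ measurable with respect to this past and this future, Davydov's inequality [2] reads

$$|\operatorname{Cov}(U,U')|\le C\alpha(L)^{1-1/q-1/q'}\|U\|_q\|U'\|_{q'}\qquad(1/q+1/q'<1),$$

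where $\operatorname{Cov}(U,U')=\mathbb E[UU']-\mathbb EU\,\mathbb EU'$. Set

$$\Theta_k=\max\Big(F^k,\ \max_{1\le i_1<\dots<i_k\le n}\mathbb E[I_{i_1}\cdots I_{i_k}]\Big).$$

Dependence is controlled by either of the following conditions:

$$n\Big(\frac{\alpha(u_n)}{F}\Big)^{1-2/p}+u_n\frac{\Theta_2}{F}\to0\quad\text{for some sequence }(u_n)\text{ in }\mathbb N,\tag{H1}$$

$$\alpha(L)\le CL^{-a},\quad \Theta_2=O(F^{1+\nu}),\quad\text{with }\nu>0\text{ and } a>\frac1\nu+\frac p{p-2}.\tag{9}$$

In [3], (H1) is accompanied by a quantile condition (H2). Likewise (9) is accompanied by a condition (10), namely $nF^{1+\gamma}\to\infty$ for some $\gamma>0$ with $a>1+2/\gamma$. We use neither.

## 3. Asymptotic normality

**Theorem 3.1.** *Assume (1)–(8), and either (H1) or (9). Then $Z_n\to N(0,1)$ in law if and only if*

$$\rho_n:=\mathbb E\big[(r(X)-r(x))^2\mid d(X,x)\le h_n\big]\to0.\tag{R}$$

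*In particular, $Z_n\to N(0,1)$ whenever $r$ is continuous at $x$.*

Continuity of $r$ is assumed in [6], from which [3] takes its model assumptions, but only boundedness is printed in [3]. Boundedness is not enough, as the remark at the end of this section shows. Since (R) is necessary, Theorem 3.1 gives the conclusion of [3] in every case where that conclusion is true.

Both dependence conditions are used only through

$$D_n:=\sum_{L=1}^{n}\min\Big(\frac{\Theta_2}F,\Big(\frac{\alpha(L)}F\Big)^{1-2/p}\Big)\to0.\tag{3.1}$$

Under (H1), this follows by splitting the sum at $u_n$. Under (9), it is the case $b=1$, $\delta=1-2/p$ of the following fact: if $b,\nu,\delta>0$ and $a>b(1/\nu+1/\delta)$, then

$$\sum_{L\ge1}L^{b-1}\min\big(F^\nu,(L^{-a}/F)^\delta\big)\to0.\tag{3.2}$$

Indeed, the minimum tends to $0$ and is at most the weighted geometric mean $L^{-a\nu\delta/(\nu+\delta)}$, so dominated convergence applies.

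Call an array of real variables $V_k=f_n(X_k,Y_k)$ *local* if $|V_k|\le C(1+|\epsilon_k|)I_k$. By (5) and (6), a local array satisfies

$$\mathbb E|V_k|^s\le CF\quad(1\le s\le p),\qquad \mathbb E|V_jV_k|+\mathbb E|V_j|\,\mathbb E|V_k|\le C\Theta_2\quad(j\ne k).\tag{3.3}$$

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, let $(V_k)$ be local, with $n\lambda^{-1/2}\,\mathbb EV_1\to\mu$ and $\mathbb EV_1^2/F\to v\ge0$. Then $\lambda^{-1/2}\sum_{k\le n}V_k\to N(\mu,v)$ in law. The same holds along subsequences.*

*Proof.* Fix $\theta\in\mathbb R$, and put $w_k=\exp(\mathrm i\theta V_k/\sqrt\lambda)$, $z=\mathbb Ew_1$, $\Pi_k=w_1\cdots w_k$ and $\Pi_0=1$. We have

$$\mathbb E\Pi_k-z\,\mathbb E\Pi_{k-1}=\operatorname{Cov}(\Pi_{k-1}-1,\,w_k-1),\qquad \Pi_{k-1}-1=\sum_{j<k}\Pi_{j-1}(w_j-1).$$

Multiplying by $z^{n-k}$ and summing over $k$ gives

$$\mathbb E\Pi_n-z^n=\sum_{1\le j<k\le n}z^{n-k}\operatorname{Cov}\big(\Pi_{j-1}(w_j-1),\,w_k-1\big).\tag{3.4}$$

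The two arguments of the covariance have moduli at most $|\theta V_j|/\sqrt\lambda$ and $|\theta V_k|/\sqrt\lambda$. By (3.3), the covariance is therefore bounded by $C\theta^2\Theta_2/\lambda$. By Davydov's inequality with $q=q'=p$, it is also bounded by $C\theta^2\alpha(k-j)^{1-2/p}F^{2/p}/\lambda$. Each lag occurs at most $n$ times and $|z|\le1$, so

$$|\mathbb E\Pi_n-z^n|\le C\theta^2D_n\to0 .$$

Finally, let $s=\min(p,3)$. The bound $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^s$ and (3.3) give

$$n(z-1)=\mathrm i\theta\,\frac{n\,\mathbb EV_1}{\sqrt\lambda}-\frac{\theta^2}2\,\frac{\mathbb EV_1^2}F+O(\lambda^{1-s/2}).$$

Hence $z^n\to\exp(\mathrm i\theta\mu-\theta^2v/2)$. ∎

*Proof of Theorem 3.1.* Let $f(s)$ be $sK(s)$, $K(s)$ or $K^2(s)$. By (8), $f'$ is integrable and $f(y)=f(1)-\int_0^1f'(s)1_{\{y\le s\}}\,ds$ on $[0,1]$. Fubini's theorem, (4) and dominated convergence give, in the three cases respectively,

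$$\frac1F\,\mathbb E\Big[f\Big(\frac{d(X_1,x)}{h_n}\Big)I_1\Big]=f(1)-\int_0^1f'(s)\tau_{h_n}(s)\,ds\to M_0,\ M_1,\ M_2.\tag{3.5}$$

Put $V_k=\Delta_k(Y_k-r(x)-B_n)$, which is local by (1). When $\sum\Delta_k>0$,

$$Z_n=\frac{M_1}{\lambda^{-1}\sum\Delta_k}\cdot\frac{\lambda^{-1/2}\sum V_k}{\sqrt{M_2\sigma^2_\epsilon}}.\tag{3.6}$$

*Denominator.* The lemma applies to the local array $\Delta_k/\sqrt\lambda$, with $\mu=M_1$ and $v=0$. So $\lambda^{-1}\sum\Delta_k\to M_1>0$ in probability.

*Numerator.* Since $\phi(s)=\phi'(0)s+o(s)$, (3.5) gives

$$\mathbb EV_1=\mathbb E\big[\Delta_1\big(\phi(d(X_1,x))-B_n\big)\big]=F\big(h_n\phi'(0)M_0-B_nM_1+o(h_n)\big)=o(h_nF).$$

Thus $n\lambda^{-1/2}\,\mathbb EV_1=o(h_n\sqrt\lambda)\to0$, by (7). Next, $\mathbb E[\epsilon\mid X]=0$, (1), (3), (3.5) and $B_n\to0$ give

$$\mathbb EV_1^2/F=M_2\sigma_\epsilon^2+\kappa_n+o(1),\qquad \kappa_n:=\mathbb E\big[\Delta_1^2(r(X_1)-r(x))^2\big]/F.$$

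The sequence $\kappa_n$ is bounded. Along any subsequence on which $\kappa_n\to\kappa$, the lemma, (3.6) and Slutsky's theorem give

$$Z_n\to N\Big(0,\ 1+\frac{\kappa}{M_2\sigma_\epsilon^2}\Big).$$

Hence $Z_n\to N(0,1)$ if and only if $\kappa_n\to0$. This is (R), because $K(1)^2\rho_n\le\kappa_n\le K(0)^2\rho_n$. ∎

**Remark.** Condition (R) does not follow from the assumptions printed in [3]. Take independent observations, with $X$ uniform on $[-1,1]$ and $\epsilon\sim N(0,1)$ independent of $X$. Let $x=0$, $r=\operatorname{sign}$ with $r(0)=0$, $K=1_{[0,1]}$ and $h_n=n^{-1/3}$. Then $\phi\equiv0$ and $\tau_0(s)=s$, and (1)–(8) and (H1) hold. So does (H2), whose left-hand side is here at most $n\,\mathbb E|Y_1I_1/\sqrt\lambda|^3\to0$. But $\kappa_n=1$, so $Z_n\to N(0,2)$.

## 4. Pointwise asymptotic confidence bands

Let $\hat F=n^{-1}\sum I_k$ and $\hat M_j=(n\hat F)^{-1}\sum\Delta_k^j$ for $j=1,2$.

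**Corollary 4.1.** *Assume (1)–(8), (R), and either (H1) or (9). If $h_n\sqrt\lambda\to0$ and $\hat\sigma_\epsilon^2\to\sigma_\epsilon^2$ in probability, then*

$$\frac{\hat M_1}{\sqrt{\hat M_2\hat\sigma_\epsilon^2}}\sqrt{n\hat F}\,\big(\hat r(x)-r(x)\big)\to N(0,1).$$

*Proof.* Lemma 3.2, applied to $I_k/\sqrt\lambda$ and $\Delta_k^j/\sqrt\lambda$, gives $\hat F/F\to1$ and $\hat M_j\to M_j$ in probability. Since $B_n/s_n\to0$, the result follows from Theorem 3.1 and Slutsky's theorem. ∎

## 5. Asymptotic expressions of $\mathbb L^q$ errors

Here we follow the plan of [3], which is to combine the limit law with uniform integrability. For independent data, put $\ell=p$. For dependent data, assume $\alpha(L)\le CL^{-a}$, with $\alpha$ defined from the whole future, and:

- **(11)** For some $t\in[2,p)$ and each integer $2\le k\le t$, there is $\nu_k>0$ such that $\Theta_k=O(F^{1+\nu_k})$ and $a>(k-1)\big(\frac1{\nu_k}+\frac p{p-t}\big)$. Moreover $\nu_k\le\nu_{k-1}+1$ for $k\ge3$.
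- **(12)** For some $u\in[2,p]$, $\mathbb E[|\epsilon_i|^u\mid X_1,\dots,X_n]\le C$ for all $i\le n$.

In that case put $\ell=2\lfloor\min(t,u)/2\rfloor$. Note that (11) implies (9), and that independence implies (H1) with $u_n=1$.

Let $W$ be standard normal, with density $g$ and distribution function $G$. Define $\psi_m(\beta)=\sum_{k=0}^{2m+1}\binom{2m+1}k\beta^{2m+1-k}J_k$, where

$$J_{2j+1}=2g(\beta)\sum_{i=0}^j\frac{2^jj!}{2^ii!}\beta^{2i},\qquad J_{2j}=\frac{(2j)!}{2^jj!}\Big(2G(\beta)-1-2g(\beta)\sum_{i=1}^j\frac{2^ii!}{(2i)!}\beta^{2i-1}\Big).$$

Collecting powers of $\beta$ gives the form $\psi_m=(2G-1)P_{2m+1}+2gQ_{2m+1}$ used in [3].

**Theorem 5.1.** *Assume (1)–(8) and (R), in either of the two cases above. For $0\le q<\ell$,*

$$\mathbb E|\hat r(x)-r(x)|^q=\mathbb E|B_n+s_nW|^q+o(\lambda^{-q/2}).$$

*For integer orders $q=2m$ and $q=2m+1$, the leading term equals, respectively,*

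$$\sum_{k=0}^m\frac{(2m)!}{(2m-2k)!\,k!\,2^k}\,s_n^{2k}B_n^{2m-2k}\qquad\text{and}\qquad s_n^{2m+1}\psi_m(B_n/s_n).$$

*Proof.* **Step 1.** We show that every local array satisfies

$$\mathbb E\Big|\sum_{i\le n}\xi_i\Big|^\ell\le C\lambda^{\ell/2},\qquad \xi_i=V_i-\mathbb EV_i.\tag{5.1}$$

For independent data, this follows from (3.3) and Rosenthal's inequality [12] for independent centred variables:

$$\mathbb E\Big|\sum\xi_i\Big|^p\le C_p\Big\{\Big(\sum\mathbb E\xi_i^2\Big)^{p/2}+\sum\mathbb E|\xi_i|^p\Big\}.$$

For mixing data we use the largest-gap argument of Doukhan and Portal (see [4]). Put

$$A_k=\sum_{1\le i_1\le\dots\le i_k\le n}|\mathbb E\,\xi_{i_1}\cdots\xi_{i_k}|,$$

so that $A_1=0$. Let $2\le k\le\ell$. Tuples whose indices are all equal contribute $O(\lambda)$. Consider a tuple with $c\ge2$ distinct indices and largest gap $L=i_{m+1}-i_m$. For given $c$ and $L$ there are at most $CnL^{c-2}$ such tuples.

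We have $|\xi_i|\le C(1+|\epsilon_i|)(I_i+F)$. Conditioning on $X_1,\dots,X_n$ and using (12) with Hölder's inequality, we get

$$|\mathbb E\,\xi_{i_1}\cdots\xi_{i_k}|\le C\sum_{j=2}^cF^{c-j}\Theta_j\le CF^{1+\nu_c}.$$

Here we used $F^c\le F^{c-2}\Theta_2$ and $\nu_c\le\nu_j+c-j$. On the other hand, Davydov's inequality with exponents $p/m$ and $p/(k-m)$ gives

$$|\mathbb E\,\xi_{i_1}\cdots\xi_{i_k}|\le|\mathbb E\,\xi_{i_1}\cdots\xi_{i_m}|\;|\mathbb E\,\xi_{i_{m+1}}\cdots\xi_{i_k}|+CF(L^{-a}/F)^{1-k/p}.$$

Together these bounds yield

$$A_k\le\sum_{m=1}^{k-1}A_mA_{k-m}+C\lambda\Big(1+\sum_{c=2}^k\sum_{L\ge1}L^{c-2}\min\big(F^{\nu_c},(L^{-a}/F)^{1-k/p}\big)\Big).$$

Since $k\le t$, (11) allows us to apply (3.2) with $b=c-1$ and $\delta=1-k/p$. So the last bracket is bounded, and $A_k\le C\lambda^{k/2}$ by induction. As $\ell$ is even, the left side of (5.1) is at most $\ell!A_\ell$, which proves (5.1).

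**Step 2.** Let $\Omega_n=\{\sum\Delta_k\ge K(1)\lambda/2\}$. From (3.6), (5.1) and $n\lambda^{-1/2}\,\mathbb EV_1\to0$ we get $\mathbb E[|Z_n|^\ell1_{\Omega_n}]\le C$.

Since $\mathbb E\sum\Delta_k\ge K(1)\lambda$, Markov's inequality and (5.1) give $\mathbb P(\Omega_n^c)\le C\lambda^{-\ell/2}$. Given $X_1,\dots,X_n$, the estimator is either $0$ or a fixed convex combination of the $Y_k$ with $I_k=1$. By Jensen's inequality, (1), and (12) (or (5) under independence),

$$\mathbb E\big[|\hat r(x)|^\ell\mid X_1,\dots,X_n\big]\le C.$$

Therefore $\mathbb E[|Z_n|^\ell1_{\Omega_n^c}]\le C\lambda^{\ell/2}\,\mathbb P(\Omega_n^c)\le C$, and $Z_n$ is bounded in $\mathbb L^\ell$.

**Step 3.** By (7), $\beta_n=B_n/s_n$ is bounded. Along any subsequence on which $\beta_n$ converges, Theorem 3.1 and Step 2 give

$$\mathbb E|\beta_n+Z_n|^q-\mathbb E|\beta_n+W|^q\to0.$$

This therefore holds along the whole sequence, and multiplying by $s_n^q$ gives the expansion.

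The even case is the binomial formula. For the odd case, expand $(\beta+W)^{2m+1}\operatorname{sign}(\beta+W)$. It remains to check that $J_k=\mathbb E[W^k\operatorname{sign}(\beta+W)]$. Both sides equal $2G(\beta)-1$ for $k=0$ and $2g(\beta)$ for $k=1$. Both satisfy $J_k=(k-1)J_{k-2}+2(-\beta)^{k-1}g(\beta)$, the expectation by integration by parts. ∎

## 6. Conclusions and perspectives

For mixing functional data, asymptotic normality has been obtained from general limit theorems [3], or from large and small blocks followed by truncation, as in Masry [9] and recently in [13]. The proof of Theorem 3.1 needs no blocks, truncation, quantile functions or auxiliary Gaussian variables, and it never computes the variance of a sum. One lemma handles the numerator, the denominator and the estimated constants.

The devices themselves are known. Comparing a characteristic function with the product of the marginal ones is Newman's approach to associated variables [10]. Decomposing the past into increments is standard in the Lindeberg–Rio method [11]. The closest earlier argument is that of Bardet, Doukhan, Lang and Ragache [1, Lemma 3]. They reduce a CLT to the covariances $\operatorname{Cov}(\Pi_{k-1},w_k)$ and treat density estimation under weak dependence in this way. El Machkouri [5] also avoids blocks, for density estimation on mixing fields. The computation (3.5) comes from [6].

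Our observation is that both arguments of each covariance in (3.4) vanish unless the corresponding observation lies in the small ball. The entire effect of dependence is then bounded by the quantity already present in (H1), which is why (H2) and (10) can be dropped. It would be interesting to know whether a similar identity can treat integrated errors, where this localisation is lost.
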